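\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Affine-Invariant Acceleration over Smooth and\\ Strongly Convex Sets, and Its Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study convex problems with $m$ constraints $A_ix\in S_i$, where each set $S_i$ is smooth and strongly convex with condition number $\kappa$ and is accessed through its gauge and normal vectors. Known accelerated rates deteriorate with the conditioning of the maps $A_i$, while the unaccelerated rate $O(\kappa\log(1/\epsilon))$ does not. We prove that this affine-invariant rate cannot be accelerated in general. With $\kappa^3$ sets, every method needs $\Omega(\kappa/\log\kappa)$ rounds of oracle calls, even if it is randomized, makes polynomially many calls per round, and may also project onto the sets and optimize linear functions over them. With fewer sets, acceleration is possible. We give a deterministic method using $O(m^{1/4}\sqrt{\kappa\log m}\,\log(1/\epsilon))$ rounds of gauge evaluations, whatever the maps and the dimension. We also show that a factor $m^{1/6}$ is necessary here, up to a logarithm.
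\end{abstract}

\noindent{\bf Keywords:} Acceleration, Affine Invariance, Lower Complexity Bounds, Minkowski Gauges, Smooth Sets, Strongly Convex Sets

\section{Introduction}

We study feasibility problems
\begin{equation}\label{eq:feas}
\text{Find } x\in X \text{ such that } A_ix\in S_i \quad \forall i=1,\dots,m
\end{equation}
and the associated optimization problems
\begin{equation}\label{eq:opt}
\begin{cases}\max_{x\in X} & f(x)\\ \text{s.t.} & A_ix\in S_i \quad \forall i=1,\dots,m \ .\end{cases}
\end{equation}
The closed convex subset $X$ of a Euclidean space $\mathcal{E}$, the affine maps $A_i$, and the continuous concave function $f$ are given explicitly. The sets $S_i$ are smooth and strongly convex and are available only through oracles.

Liu and Grimmer~\cite{LG} showed that the squared gauge of such a set is a smooth, strongly convex function. Let $\kappa$ bound the condition numbers of these functions. They obtained accelerated linear convergence using one gauge value and one normal vector per set in each iteration. Their rate measures all the sets in one norm. For invertible maps, it therefore multiplies $\sqrt{\kappa}$ by the ratio of the largest to the smallest singular value among the $A_i$. A change of variables removes this factor when $m=1$, but in general no single change of variables suits several constraints.

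There is an affine-invariant alternative. Repeatedly optimizing over quadratic inner approximations of the constraints converges in $O(\kappa\log(1/\epsilon))$ iterations for all maps $A_i$ (see~\cite{AST,DN} and Proposition~\ref{prop:basic}). This raises the question studied here:
\begin{center}
\emph{Can the affine-invariant rate $O(\kappa\log(1/\epsilon))$ be accelerated to $O(\sqrt{\kappa}\log(1/\epsilon))$?}
\end{center}
There is good reason to expect so. Any nonnegative combination of the squared gauges is $\kappa$-conditioned in the corresponding combination of norms. So the Lagrangian can be minimized at the accelerated rate once optimal multipliers are known. We show that the answer is nevertheless no.

We count \emph{rounds}. In a round, a method chooses a batch of oracle calls and then sees their answers. Computation on the explicit data is free, so any preconditioning is allowed. An iteration of the methods of~\cite{LG} is one round, as is an iteration of a splitting method that projects onto all the sets in parallel.

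\medskip
\noindent{\bf Our Contributions.}
\begin{enumerate}
\item {\bf Acceleration Fails over Many Sets.} Theorem~\ref{thm:lower} shows that every randomized method making $Q$ oracle calls per round needs
\[
\Omega\left(\frac{\min\{\kappa,\ m^{1/6}\sqrt{\kappa}\}}{\log(\kappa Q)}\right)
\]
rounds to solve~\eqref{eq:feas} to accuracy $\kappa^{-2}$. It allows gauge, projection, and linear optimization oracles together. So in terms of $\kappa$ alone, the unaccelerated rate is optimal up to logarithms.
\item {\bf Acceleration Survives over Fewer Sets.} Theorem~\ref{thm:upper} and Corollary~\ref{cor:sets} solve~\eqref{eq:feas} and~\eqref{eq:opt} in
\[
O\left(\min\Big\{\kappa,\ m^{1/4}\sqrt{\kappa\log(em)}\Big\}\log(1/\epsilon)\right)
\]
rounds, each evaluating all $m$ gauges at one point. The result extends to any monotone convex composition of functions that are each $\kappa$-conditioned in their own norm.
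\item {\bf The Obstruction Is Specific to Linear Convergence.} Proposition~\ref{prop:smooth} shows that the $O(1/T^2)$ rate for smooth sets can be made affine-invariant at the price of a factor $\log(2m)$. Hence restarting, which normally turns this rate into accelerated linear convergence, cannot do so here.
\end{enumerate}
The optimal dependence on $m$ is thus polynomial, with an exponent between $1/6$ and $1/4$. We do not determine this exponent. Our bounds concern oracle rounds rather than arithmetic: each round of our method solves an explicit convex program.

\medskip
\noindent{\bf Outline.} After reviewing related work, Section~\ref{sec:prelim} fixes the model and recalls the known results we use. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:upper} presents and analyzes the accelerated method.

\subsection{Related Works}

\noindent{\bf Optimization over Gauges and Curved Sets.}
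Radial methods~\cite{Renegar16,Grimmer24} replace projections by linesearches, and~\cite{LG} accelerated them over curved sets. Lower bounds over curved sets are known for linear optimization oracles~\cite{GL26,Pokutta26}. These concern one set with one kind of curvature. Our sets have both kinds and would each be easy alone.

\medskip
\noindent{\bf Functionally Constrained and Composite Optimization.}
Nesterov's minimax method~\cite[Section 2.3]{Nesterov18} is accelerated when all components share a norm and constants. Zhang and Lan~\cite{ZL} and Zoll and Grimmer~\cite{ZG} allow different constants and aggregate them using the optimal multipliers, still in a common norm. The closest result to ours is that of Doikov and Nesterov~\cite[Theorem 3]{DN}. They prove an unaccelerated linear rate governed by the worst individual condition number, for a method akin to the moving balls method~\cite{AST}. Their argument applies unchanged when each component has its own norm. We know of no earlier accelerated rate or separation from $\sqrt\kappa$ in that setting.

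\medskip
\noindent{\bf Interior-Point and Bundle Methods.}
Given self-concordant barriers with parameters $\nu_i\geq1$, interior-point methods take $O(\sqrt{\sum_i\nu_i}\log(1/\epsilon))$ iterations for all maps $A_i$~\cite{NN}. This bound is at least of order $\sqrt m$, and the general barrier constructions have $\nu_i$ proportional to the dimension. Dong et al.~\cite{Dong} combine barriers with cutting planes and use a number of separation calls nearly linear in the total dimension of the sets. Our method borrows the logarithmic potential of the method of centers~\cite{Renegar88}, the averaging of accelerated bundle methods~\cite{Lan15}, and quadratic lower models~\cite{DFR}. Raising the weights of a few troublesome constraints follows an idea from maximum flow algorithms~\cite{CKMST,Madry}.

\medskip
\noindent{\bf Lower Bounds.}
Acceleration is known to fail in $\ell_\infty$ geometry~\cite{GN} and under relative smoothness~\cite{DTAB}. In those results, the unknown function is itself non-Euclidean. Here every unknown object is Euclidean, and the difficulty comes from how they are coupled. Our construction uses Nesterov's chain~\cite[Section 2.1]{Nesterov18}, split into odd and even links as in~\cite{AS,WS}. It also uses a progress argument for parallel queries in the style of Nemirovski~\cite{Nem94} and a labeling similar to Schulman's tree codes~\cite{Schulman}.

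\section{Preliminaries on Gauges and Oracles}\label{sec:prelim}

\noindent{\bf Smooth and Strongly Convex Sets.}
Let $B(x,r)$ be the closed Euclidean ball and $[n]=\{1,\dots,n\}$. A closed convex set $S$ is \emph{$\beta$-smooth} and \emph{$\alpha$-strongly convex} if, respectively,
\[
B(w-\zeta/\beta,1/\beta)\subseteq S\qquad\text{and}\qquad S\subseteq B(w-\zeta/\alpha,1/\alpha)
\]
for every boundary point $w$ and unit outer normal $\zeta$ at $w$. Suppose $g$ is $\mu$-strongly convex with $L$-Lipschitz gradient, and $0<g_1\leq\|\nabla g\|\leq g_2$ on $\{g=1\}$. Completing the square in the quadratic bounds on $g$ shows that
\begin{equation}\label{eq:level}
\{g\leq1\}\text{ is $(\mu/g_2)$-strongly convex and $(L/g_1)$-smooth.}
\end{equation}
The gauge of $S$ is $\gamma_S(w)=\inf\{\lambda>0\mid w\in\lambda S\}$. We rely on the following result.

\begin{theorem}[{Liu and Grimmer~\cite[Section 3]{LG}}]\label{thm:LG}
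Let $S$ be closed and convex with $B(0,R)\subseteq S\subseteq B(0,D)$. If $S$ is $\alpha$-strongly convex, then $\frac12\gamma_S^2$ is $\mu$-strongly convex with $\mu=\alpha/(D+\alpha D^2)$. If $S$ is $\beta$-smooth, then $\frac12\gamma_S^2$ has $L$-Lipschitz gradient with $L=(R+\beta D^2)/R^3$.
\end{theorem}

We call $L/\mu$ the \emph{condition number} of $S$. It is $O(\beta/\alpha)$ when $D/R$ is bounded. Methods are given valid constants $\alpha_i,\beta_i,R_i,D_i$ for each $S_i$, and hence $\mu_i$ and $L_i$.

\medskip
\noindent{\bf Oracles.}
At a point $u\neq0$, the \emph{gauge oracle} returns $\gamma_S(u)$ and the unit normal at $u/\gamma_S(u)$. These determine $\nabla\frac12\gamma_S^2(u)$. The \emph{projection oracle} returns the point of $S$ nearest to $u$, and the \emph{linear optimization oracle} returns the maximizer of $u^Tw$ over $S$. A point $x\in X$ is \emph{$\epsilon$-feasible} if $\gamma_{S_i}(A_ix)\leq1+\epsilon$ for all $i$.

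\medskip
\noindent{\bf Compositions with Individual Norms.}
Our upper bounds apply to the problem
\begin{equation}\label{eq:comp}
p_*=\min_{x\in X}\Psi(x,h(x)),\qquad h=(h_1,\dots,h_m) \ .
\end{equation}
Here $X$ is compact and convex. Its size never enters our bounds, so an unbounded $X$ can be intersected with any ball containing a solution. The explicit function $\Psi\colon X\times\RR^m\to\RR$ is continuous, convex, and nondecreasing in its last $m$ arguments. We fix a minimizer $x^*$.

Write $\ell_i(v;y)=h_i(y)+\nabla h_i(y)^T(v-y)$. We assume known positive semidefinite quadratic forms $\|\cdot\|_i^2$ satisfy
\begin{equation}\label{eq:cond}
\|v-y\|_i^2\ \leq\ h_i(v)-\ell_i(v;y)\ \leq\ \kappa\|v-y\|_i^2\qquad\forall v,y\in X \ .
\end{equation}
By Theorem~\ref{thm:LG}, sets with condition number at most $\kappa$ satisfy~\eqref{eq:cond} with
\begin{equation}\label{eq:hi}
h_i(x)=\tfrac12\gamma_{S_i}^2(A_ix),\qquad \|v-y\|_i^2=\tfrac{\mu_i}{2}\|A_iv-A_iy\|^2 \ .
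\end{equation}
The unaccelerated rate follows from the argument of~\cite{DN}, which we repeat.

\begin{proposition}\label{prop:basic}
Given $x\in X$, let $x^+$ minimize $\Psi\big(v,(\ell_i(v;x)+\kappa\|v-x\|_i^2)_i\big)$ over $v\in X$. Then $\Psi(x^+,h(x^+))-p_*\leq(1-1/\kappa)(\Psi(x,h(x))-p_*)$.
\end{proposition}
\begin{proof}
By~\eqref{eq:cond}, the minimized function is at least $\Psi(v,h(v))$. At $v=x+(x^*-x)/\kappa$, the lower bound in~\eqref{eq:cond} gives $\ell_i(v;x)+\kappa\|v-x\|_i^2\leq(1-1/\kappa)h_i(x)+h_i(x^*)/\kappa$. Now use the monotonicity and convexity of $\Psi$.
\end{proof}

\section{The Limits of Acceleration over Many Sets}\label{sec:lower}

This section establishes the following theorem. Its proof is completed in Section~\ref{pf:lower}.

\begin{theorem}\label{thm:lower}
There are universal constants $c,\kappa_0>0$ such that the following holds for all $\kappa\geq\kappa_0$ and integers $m\geq17$, $Q\geq1$. Consider a randomized method that uses at most $T$ rounds, each with at most $Q$ calls to the gauge, projection, and linear optimization oracles. Suppose it returns a $\kappa^{-2}$-feasible point with probability greater than $1/2$ on every feasible instance of~\eqref{eq:feas} with a polytope $X$ and $m$ sets of condition number at most $\kappa$. Then
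\[
T\ \geq\ \frac{c\,\min\{\kappa,\ m^{1/6}\sqrt\kappa\}}{\log(\kappa Q)} \ .
\]
If $m\leq c\kappa^{1/4}$, the same bound holds for the instances with $X=\mathcal{E}$.
\end{theorem}

Taking $m=\lceil\kappa^3\rceil$ and $Q$ polynomial in $\kappa$ gives $T=\Omega(\kappa/\log\kappa)$. The last sentence of the theorem shows that the polynomial loss in $m$ occurs even without a side constraint.

\subsection{The Hard Instances}

The instances ask for a unit flow along a hidden path in a binary tree of depth $K$. Each wrong turn is guarded by a chain of inequalities that takes $J$ rounds to explore. Flow passing through a constraint gives that constraint slack, and slack $t$ lets a flow of order $J\sqrt{t/\kappa}$ pass a guard. We assign nodes to constraints so that the $K$ wrong turns have total slack $O(1)$ under every flow. Then only $O(J\sqrt{K/\kappa})$ flow can leave the hidden path. This permits $J\approx\sqrt{\kappa/K}$ and forces about $JK\approx\sqrt{\kappa K}$ rounds.

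Fix integers $K\geq2$ and $J,N\geq1$, and set
\begin{equation}\label{eq:params}
\lambda=56^2K(J+1)^2,\qquad \eta^2=\frac1{4\lambda},\qquad \delta=\frac{\eta}{12K(J+1)^{3/2}},\qquad \epsilon=\frac{1}{80\lambda K} \ .
\end{equation}

\noindent{\bf Nodes and Cells.}
A \emph{node} is a binary string of length between $1$ and $K$, and a \emph{leaf} is a node of length $K$. For a leaf $\omega$, let $\omega^{(k)}=(\omega_1,\dots,\omega_{k-1},1-\omega_k)$ be its $k$th wrong turn. Give each node $\sigma$ labels $\chi(\sigma,j)\in[K]$ for $j\in[K]$. The \emph{cell} indexed by $(k,j,a)\in[K]^3$ consists of the nodes of length $k$ with $\chi(\sigma,j)=a$. Thus each node lies in $K$ of the $K^3$ cells.

For a probability distribution $\xi$ on the leaves, let $F^\xi_\sigma$ be the mass of the leaves extending $\sigma$. For a cell $I$, let $t^\xi_I=\sum_{\sigma\in I}F^\xi_\sigma\in[0,1]$. Let $P$ be the polytope of all vectors $(F^\xi,t^\xi)$.

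\begin{lemma}\label{lem:code}
The labels can be chosen so that every leaf $\omega$ and distribution $\xi$ satisfy
\[
\sum_{k=1}^K\ \min_{I\ni\omega^{(k)}}t^\xi_I\ \leq\ 5 \ .
\]
\end{lemma}
We fix such labels. They are known to the method.

\medskip
\noindent{\bf Chains.}
The variable is $x=(y,t)$. The vector $t$ has one coordinate per cell. The vector $y$ has coordinates $(\sigma,0)$ and $(\sigma,j,a)$ for each node $\sigma$, $j\in[J]$, and $a\in[N]$. Put $F_\sigma=y_{(\sigma,0)}$. Let $X$ consist of the points with all coordinates in $[0,1]$ and $(F,t)\in P$.

The hidden data are a leaf $\omega$ and pointers $\pi(\sigma,j)\in[N]$. The \emph{chain} of $\sigma$ consists of the coordinates $p_0(\sigma)=(\sigma,0)$ and $p_j(\sigma)=(\sigma,j,\pi(\sigma,j))$ for $j\in[J]$. With $e_p$ denoting a standard basis vector, the \emph{links} of $\sigma$ are
\[
\nu_{\sigma,j}=\frac{e_{p_{j-1}(\sigma)}-e_{p_j(\sigma)}}{\sqrt2},\qquad j\in[J] \ .
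\]
Each wrong turn $\sigma=\omega^{(k)}$ also has a \emph{final link} $\nu_{\sigma,J+1}=e_{p_J(\sigma)}$. No other node has one.

\medskip
\noindent{\bf Sets.}
Let $y_I$ be the part of $y$ belonging to the nodes of the cell $I$. Define the affine map
\[
A_Ix=\left(\frac{\eta\, y_I}{\sqrt{J+1}},\ \eta^2t_I-1\right) .
\]
Each cell contributes two constraints $A_Ix\in S$, one for each parity. For a given parity, let $\mathcal N$ contain the links $\nu_{\sigma,j}$ with $\sigma\in I$ and $j$ of that parity, viewed as vectors in the target space of $A_I$. They have disjoint supports, so
\[
d(w)=\Big(\sum_{\nu\in\mathcal N}(\nu^Tw-\delta)_+^2\Big)^{1/2}
\]
is the distance from $w$ to a polyhedron containing $0$. Define
\begin{equation}\label{eq:set}
S=\{w\mid\|w\|^2+\psi(w)\leq1\},\qquad
\psi(w)=\begin{cases}\lambda d(w)^2 & \text{if }d(w)\leq1/\lambda\\ 2d(w)-1/\lambda&\text{otherwise.}\end{cases}
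\end{equation}

The function $\psi(w)=\min_{w'}\{2d(w')+\lambda\|w-w'\|^2\}$ is a Moreau envelope. So it is convex and $2$-Lipschitz with $2\lambda$-Lipschitz gradient, and $\psi(0)=0$. Hence $B(0,2/5)\subseteq S\subseteq B(0,1)$. On the boundary of $S$, the gradient of $\|\cdot\|^2+\psi$ has norm at most $4$, and at least $1$ by convexity. By~\eqref{eq:level}, $S$ is $\frac12$-strongly convex and $(2+2\lambda)$-smooth. Theorem~\ref{thm:LG} gives $\mu=1/3$ and $L\leq32\lambda$, so $S$ has condition number at most $100\lambda$.

The instance is feasible. Take $t=t^\xi$ for the point mass $\xi$ at $\omega$, and let $y$ equal one on the chains of the prefixes of $\omega$ and zero elsewhere. Then $A_Ix$ is orthogonal to every link, and $\|A_Ix\|^2$ is either $1$ or $\eta^2+(1-\eta^2)^2\leq1$.

The next two lemmas say that an approximate solution reveals $\omega$, while an oracle call reveals little.

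\begin{lemma}\label{lem:decode}
Suppose $\gamma_S(A_Ix)\leq1+\epsilon$ for all $2K^3$ constraints, and $(F,t)$ is within distance $1/(8K)$ of $(F^\xi,t^\xi)$. Then $\xi(\omega)>1/2$.
\end{lemma}

A \emph{probe} of a coordinate returns the links that are nonzero on it.

\begin{lemma}\label{lem:probe}
The answer of any of the three oracles for a set~\eqref{eq:set} can be computed from at most $9/\delta^2$ probes, whose locations depend only on the query.
\end{lemma}

\subsection{Proofs of the Lower Bound}

\subsubsection{Proof of Lemma~\ref{lem:code}}
Choose the labels independently and uniformly. Fix leaves $\omega,\omega'$, and let $\xi$ be the point mass at $\omega'$. Then
\begin{equation}\label{eq:collisions}
\sum_{k=1}^K\sum_{I\ni\omega^{(k)}}t_I^\xi
\end{equation}
counts the pairs $(k,j)$ for which $\omega^{(k)}$ and $(\omega_1',\dots,\omega_k')$ have the same $j$th label. These two nodes coincide for at most one $k$, which contributes $K$. The remaining count $Z$ is a sum of at most $K^2$ independent Bernoulli variables with mean $1/K$. So
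\[
\Pr(Z\geq4K)\leq4^{-4K}\,\mathbb E\,4^Z\leq4^{-4K}e^{3K} \ .
\]
There are $4^K$ pairs of leaves and $e^3<4^3$. Hence some labeling makes~\eqref{eq:collisions} at most $5K$ for all pairs, and by linearity for all $\omega$ and $\xi$. Each inner sum has $K$ terms, so it is at least $K$ times its smallest term. \qed

\subsubsection{Proof of Lemma~\ref{lem:decode}}
Fix $k$ and let $\sigma=\omega^{(k)}$. Choose the cell $I\ni\sigma$ minimizing $t_I^\xi$, and put $\tau_k=t^\xi_I+1/(4K)$ and $w=A_Ix$. For either set $S$ of this cell, $w/(1+\epsilon)\in S\subseteq B(0,1)$. Since $\psi$ is $2$-Lipschitz, $\|w\|^2+\psi(w)\leq1+5\epsilon$. Using $5\epsilon=\eta^2/(4K)$,
\[
\psi(w)\leq1+5\epsilon-(1-\eta^2t_I)^2\leq2\eta^2t_I+5\epsilon\leq2\eta^2\tau_k<1/\lambda \ .
\]
So the quadratic case of~\eqref{eq:set} applies, and $d(w)^2\leq2\eta^2\tau_k/\lambda$. Adding the two parities gives
\[
\sum_{j=1}^{J+1}(\nu_{\sigma,j}^Tw-\delta)_+^2\leq4\eta^2\tau_k/\lambda \ .
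\]
Because $\sigma$ has a final link, its links telescope. By Cauchy--Schwarz,
\[
\frac{\eta F_\sigma}{\sqrt{J+1}}=\sqrt2\sum_{j=1}^J\nu_{\sigma,j}^Tw+\nu_{\sigma,J+1}^Tw
\leq\sqrt2\left(2\eta\sqrt{(J+1)\tau_k/\lambda}+(J+1)\delta\right).
\]
Lemma~\ref{lem:code} gives $\sum_k\tau_k\leq6$, so $\sum_k\sqrt{\tau_k}\leq\sqrt{6K}$. Summing over $k$ and using~\eqref{eq:params},
\[
\sum_{k=1}^KF_{\omega^{(k)}}\leq(J+1)\sqrt{48K/\lambda}+\sqrt2K(J+1)^{3/2}\delta/\eta\leq\frac18+\frac18 \ .
\]
Every leaf other than $\omega$ extends exactly one wrong turn. Therefore $1-\xi(\omega)=\sum_kF^\xi_{\omega^{(k)}}\leq\frac14+\frac18<\frac12$. \qed

\subsubsection{Proof of Lemma~\ref{lem:probe}}
Given a query $u\neq0$, probe the at most $9/\delta^2$ coordinates with $|u_p|>\delta\|u\|/3$. Define $\psi'$ and $S'$ by~\eqref{eq:set}, using only the links of $\mathcal N$ that these probes return. Then $S\subseteq S'\subseteq B(0,1)$. Every omitted link $\nu\in\mathcal N$ satisfies $|\nu^Tu|\leq\sqrt2\delta\|u\|/3<\delta\|u\|/2$.

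Let $w$ be the boundary point of $S'$ on the ray through $u$, the projection of $u$ onto $S'$, or the linear maximizer over $S'$, according to the oracle. In each case,
\[
u=a\,w+a'\,(2w+\nabla\psi'(w))\qquad\text{for some }a,a'\geq0 \ .
\]
Thus $\|u\|\leq2(a+2a')$. The gradient $\nabla\psi'(w)$ is a combination of retained links, so it is orthogonal to every omitted link $\nu$. Hence $|\nu^Tw|=|\nu^Tu|/(a+2a')<\delta$. It follows that $\psi=\psi'$ near $w$, so $S$ and $S'$ agree near $w$. Since $S\subseteq S'$, the oracle gives the same answer for both sets. \qed

\subsubsection{Proof of Theorem~\ref{thm:lower}}\label{pf:lower}
Let $\kappa_0=8\cdot10^6$ and choose
\[
K=\left\lfloor\min\left\{\Big(\frac{m-1}{2}\Big)^{1/3},\ \frac{\kappa}{4\cdot10^6}\right\}\right\rfloor\geq2,\qquad
J=\left\lfloor\sqrt{\frac{\kappa}{10^6K}}\right\rfloor-1\geq1 \ .
\]
Then $100\lambda\leq\kappa$, $\epsilon\geq\kappa^{-2}$, and $2K^3\leq m-1$. We add trivially satisfied constraints to reach $m$. Also $JK=\Omega(\min\{\kappa,m^{1/6}\sqrt\kappa\})$. Set
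\[
M=\lceil9QJK/\delta^2\rceil,\qquad N=9M,\qquad B=\lceil\log_2(8M)\rceil,\qquad G=\max\{1,\lfloor K/B\rfloor\} \ .
\]
We have $B=O(\log(\kappa Q))$ and $JG\geq JK/(2B)$. So it suffices to show that a method with $T\leq JG$ succeeds with probability at most $1/2$ when $\omega$ and the pointers are independent and uniform.

By Lemma~\ref{lem:probe}, we may view the method as making at most $M$ probes in $JG$ rounds. From its output, select a distribution $\xi$ as in Lemma~\ref{lem:decode} by a fixed rule, and guess a leaf of largest mass. This guess equals $\omega$ whenever the method succeeds.

Divide the rounds into $G$ stages of $J$ rounds. Consider an \emph{idealized run}, in which the answers during stage $a$ omit the final links of all nodes longer than $(a-1)B$. (If these answers fit no instance, let the method continue arbitrarily within its budget.) Through stage $a$, this run depends only on the method's coins, the pointers, and the first $(a-1)B$ bits of $\omega$. We bound two bad events for this run.
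\begin{enumerate}
\item[(i)] \emph{Some $p_j(\sigma)$ with $j\geq1$ is probed although $p_{j-1}(\sigma)$ was not probed in an earlier round.} Suppose this has not happened before the current round, and $p_{j-1}(\sigma)$ has not yet been probed. Then no later coordinate of this chain has been probed either. Given the history, $\pi(\sigma,j)$ is therefore uniform on at least $N-M$ untried values. So this event has probability at most $M/(N-M)=1/8$.
\item[(ii)] \emph{In some stage $a$, a coordinate of a wrong turn longer than $aB$ is probed.} Given the first $(a-1)B$ bits of $\omega$, a fixed node longer than $aB$ is a wrong turn with probability at most $2^{-B}$. So this event has probability at most $M2^{-B}\leq1/8$.
\end{enumerate}
Suppose neither event occurs, and $p_J(\sigma)$ is probed in stage $a$ for a wrong turn $\sigma$. Since (i) fails, $p_0(\sigma)$ was probed at least $J$ rounds earlier, and hence in an earlier stage. Since (ii) fails, $\sigma$ has length at most $(a-1)B$. So no link is ever omitted, and the idealized run is the real one.

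The idealized guess is independent of the last $K-(G-1)B\geq2$ bits of $\omega$, so it is correct with probability at most $1/4$. The method therefore succeeds with probability at most $1/8+1/8+1/4=1/2$.

It remains to treat $X=\mathcal{E}$. Replace the side constraint by $(F,t)\in S_0$, where
\[
S_0=\{z\mid g_0(z)\leq1\},\qquad g_0(z)=\frac{\|z\|^2}{4K^2}+(16K)^2\dist(z,P)^2 \ .
\]
This set does not depend on the hidden data. Points of $P$ have $\|z\|^2\leq K+K^2$, so $g_0\leq1/2$ on $P$ and the instance stays feasible. Translate $S_0$ and its affine map so that a fixed point of $P$ is the origin. We may take $R=1/(32K)$ and $D=4K$. On the boundary, $1/(8K)\leq\|\nabla g_0\|=O(K)$. So~\eqref{eq:level} gives $\alpha=\Omega(K^{-3})$ and $\beta=O(K^3)$, and the condition number is $O(K^{12})=O(m^4)$. This is at most $\kappa$ if $m\leq c\kappa^{1/4}$ and $c$ is small. Finally, an $\epsilon$-feasible point has $\dist((F,t),P)\leq4K\epsilon+1/(16K)\leq1/(8K)$. Thus Lemma~\ref{lem:decode} and the argument above still apply. \qed

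\section{Accelerated Affine-Invariant Methods}\label{sec:upper}

Our method keeps a reserve of slack $b_i$ in each component of~\eqref{eq:comp}. Call a triple $(x,b,\Delta)$ with $x\in X$, $b\in\RR^m_{>0}$, and $\Delta>0$ \emph{centered} if
\begin{equation}\label{eq:centered}
\Psi(x,h(x)+b)\leq p_*+\Delta\qquad\text{and}\qquad\sum_{i=1}^m\frac{\|x-x^*\|_i^2}{b_i}\leq36m \ .
\end{equation}
Any $x\in X$ is centered for large enough $b$ and $\Delta$. Write
\[
\Lambda=\log(em),\qquad \mathcal T=\min\{\kappa,\ m^{1/4}\sqrt{\kappa\Lambda}\} \ .
\]

\begin{theorem}\label{thm:upper}
Assume~\eqref{eq:cond}, and let a centered triple $(x,b,\Delta)$ and $\epsilon\in(0,\Delta)$ be given. A deterministic method finds $\hat x\in X$ with $\Psi(\hat x,h(\hat x))\leq p_*+\epsilon$ in $O(\mathcal T\lceil\log_2(\Delta/\epsilon)\rceil)$ rounds. Each round evaluates all $h_i$ and $\nabla h_i$ at one point of $X$, and the implied constant is universal.
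\end{theorem}

\begin{corollary}[Guarantees for Feasibility and Optimization Problems]\label{cor:sets}
Let $X$ be compact, let each $S_i$ have condition number at most $\kappa$, and define $h_i$ by~\eqref{eq:hi}. Let $x_0\in X$ and $H=\max_ih_i(x_0)$.
\begin{enumerate}
\item[(a)] If~\eqref{eq:feas} is feasible, $O(\mathcal T\log(2+H/\epsilon))$ rounds of gauge oracle calls give an $\epsilon$-feasible point.
\item[(b)] Let $f_*$ be the optimal value of~\eqref{eq:opt}. Suppose $H\leq\frac12-\rho$ and $f_*-f(x_0)\leq V$ for known $\rho,V>0$. Then $O(\mathcal T\log(2+V/(\rho\epsilon)))$ rounds give an exactly feasible point with value at least $f_*-\epsilon$.
\end{enumerate}
\end{corollary}

For sublinear rates, the loss in $m$ is only logarithmic. We include this for contrast with Theorem~\ref{thm:lower}. Its proof couples multiplicative weights with a weighted quadratic, an idea related to Sherman's area convexity~\cite{Sherman}.

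\begin{proposition}\label{prop:smooth}
Suppose each $h_i$ is convex with $h_i(v)\leq\ell_i(v;y)+\|v-y\|_i^2$ on the compact convex set $X$. Suppose $X$ has diameter at most $D>0$ in each $\|\cdot\|_i$ and contains a point with $h\leq0$. Then $T$ rounds give $\hat x\in X$ with $\max_ih_i(\hat x)\leq32D^2\log(2m)/T^2$.
\end{proposition}
This applies to smooth sets with $h_i(x)=\frac12(\gamma_{S_i}^2(A_ix)-1)$ and $D^2=2\max_iL_iD_i^2$, after adding the valid constraints $\|A_ix\|\leq D_i$ to $X$. All three results are proved in Section~\ref{sec:upper-proofs}.

\subsection{An Accelerated Method of Centers}

The method runs in phases, each of which halves $\Delta$. Its parameters are
\[
q=\lceil m^{1/4}\sqrt{\kappa\Lambda}\rceil,\qquad\theta=1-4^{-1/q},\qquad\Phi=30m\Lambda,\qquad\bar n=1152\,\kappa\theta^2\Phi,\qquad\bar w=m/\bar n \ .
\]
A phase starts from a centered triple $(x,b,\Delta)$. Put $U=\Psi(x,h(x)+b)$, so that $U-\Delta\leq p_*\leq U$. Set $y^0=\bar x=x$ and $H_{-1}=H_0=\emptyset$. For $k=0,1,2,\dots$, do the following.
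\begin{enumerate}
\item {\bf Query.} Evaluate all $h_i$ and $\nabla h_i$ at $y^k$, and form the lower models
\[
\varphi_i^k(v)=\max_{0\leq j\leq k}\big\{\ell_i(v;y^j)+\|v-y^j\|_i^2\big\} \ .
\]
\item {\bf Center.} Let $w_i^k=1+\bar w$ for $i\in H_{k-1}$ and $w_i^k=1$ otherwise. Over the convex set
\[
\mathcal C_k=\big\{z=(v,s,u)\ \big|\ v\in X,\ s\in\RR^m_{\geq0},\ u\geq U-\Delta,\ \Psi(v,\varphi^k(v)+s)\leq u\big\} \ ,
\]
find a minimizer $z^k=(v^k,s^k,u^k)$ of
\[
\mathcal F_k(z)=9m\,\frac{u-U+\Delta}{\Delta}+E(z)+\sum_{i=1}^mw_i^k\log\frac{900\,m\,b_i}{r_i} \ ,
\]
where
\[
r=s+\frac b{12},\qquad E(z)=\sum_{i=1}^m\frac{2\|v-x\|_i^2+s_i}{72\,b_i} \ .
\]
\item {\bf Test.} If $k\geq1$, let $d_i^k=\|v^k-v^{k-1}\|_i^2$ and define the \emph{heavy} components
\[
H_k=\Big\{i\ \Big|\ \kappa\theta^2\sum_{j=1}^kd_i^j>\frac{b_i}{16}\Big\} \ .
\]
If $\kappa\theta d_i^k\leq r_i^k/2$ for all $i\in H_k$, the step is \emph{serious} and we set $\bar x\leftarrow(1-\theta)\bar x+\theta v^k$. Otherwise the step is \emph{null}.
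\item {\bf Advance.} Set $y^{k+1}=(1-\theta)\bar x+\theta v^k$.
\end{enumerate}
The minimizer in step 2 exists since $\mathcal F_k$ is continuous and coercive on the nonempty closed set $\mathcal C_k$.

The phase ends after $q$ serious steps. For a serious step $k$ followed by $n$ more, let $a_k=\theta(1-\theta)^n$. Let $a_k=0$ for all other steps, so that $\sum_ka_k=3/4$. The phase returns
\begin{equation}\label{eq:output}
x^+=\bar x=\frac x4+\sum_ka_kv^k,\qquad b^+=\frac12\Big(\frac b4+\sum_ka_kr^k\Big),\qquad\Delta^+=\frac\Delta2 \ .
\end{equation}

Ignoring logarithms, the exponent $1/4$ arises as follows. A serious step causes an error $\kappa\theta^2d_i^k$ in component $i$, which is paid from $b_i$ until $i$ becomes heavy. The potential $\mathcal F_k(z^k)$ increases by about $m$ in total, so only about $m\kappa/q^2$ components become heavy. We can therefore afford to give each of them weight $q^2/\kappa$. A null step then raises the potential by about $(q^2/\kappa)(q/\kappa)$. So there are about $m\kappa^2/q^3$ null steps, which balances $q$ when $q^4=m\kappa^2$.

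\subsection{Proofs of the Upper Bounds}\label{sec:upper-proofs}

The first lemma uses the strong convexity of the models to convert movement into slack.

\begin{lemma}\label{lem:first-order}
Let $z=z^k$ and $z'\in\mathcal C_k$, and put $d_i=\|v'-v\|_i^2$. Then
\begin{equation}\label{eq:FO}
9m\,\frac{u'-u}{\Delta}+E(z')-E(z)\ \geq\ \sum_{i=1}^m\left(\frac{d_i}{72\,b_i}+w_i^k\,\frac{r_i'-r_i+d_i}{r_i}\right).
\end{equation}
\end{lemma}
\begin{proof}
For $\tau\in[0,1]$, let $z_\tau=(1-\tau)z+\tau z'+\tau(1-\tau)(0,d,0)$. Since $\varphi_i^k-\|\cdot\|_i^2$ is a maximum of affine functions,
\[
\varphi^k(v_\tau)+s_\tau\leq(1-\tau)(\varphi^k(v)+s)+\tau(\varphi^k(v')+s') \ .
\]
As $\Psi$ is monotone and convex, $z_\tau\in\mathcal C_k$. Expanding the quadratics gives
\[
E(z_\tau)=(1-\tau)E(z)+\tau E(z')-\tau(1-\tau)\sum_i\frac{d_i}{72\,b_i} \ .
\]
The derivative of $\mathcal F_k(z_\tau)$ at $\tau=0$ is nonnegative, which is~\eqref{eq:FO}.
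\end{proof}

\begin{lemma}\label{lem:potential}
Every step $k$ of a phase satisfies $|H_k|\leq\bar n$ and
\begin{gather}
u^k\leq p_*+\frac\Delta3,\qquad\sum_i\frac{\|v^k-x^*\|_i^2}{r_i^k}\leq12m \ ,\label{eq:central}\\
\sum_{j=1}^k\sum_{i=1}^m\left(\frac{d_i^j}{72\,b_i}+w_i^{j-1}\,\frac{d_i^j+\big(\sqrt{r_i^j}-\sqrt{r_i^{j-1}}\big)^2}{r_i^{j-1}}\right)\leq\Phi \ .\label{eq:movement}
\end{gather}
\end{lemma}
\begin{proof}
We use induction on $k$. Since $|H_{k-1}|\leq\bar n$, we have $\sum_iw_i^k\leq2m$. The point $z^*=(x^*,0,p_*)$ lies in $\mathcal C_k$ because $\varphi^k\leq h$, and $E(z^*)\leq m$ by~\eqref{eq:centered}. Applying~\eqref{eq:FO} with $z'=z^*$ and using $w_i^k\geq1$,
\[
9m\,\frac{u^k-p_*}{\Delta}+E(z^k)+\sum_i\frac{\|v^k-x^*\|_i^2}{r_i^k}\ \leq\ E(z^*)+\sum_iw_i^k\ \leq\ 3m \ .
\]
Since $u^k-p_*\geq-\Delta$, this proves~\eqref{eq:central} and $E(z^k)\leq12m$. The latter gives $s_i^k\leq864\,m\,b_i$. So every logarithm in $\mathcal F_k(z^k)$ is nonnegative, and
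\begin{equation}\label{eq:range}
0\leq\mathcal F_k(z^k)\leq\mathcal F_k(z^*)\leq10m+2m\log(10800\,m)\leq\Phi \ .
\end{equation}
The same bounds hold at all earlier steps.

Let $1\leq j\leq k$. The weights never decrease, so $\mathcal F_j(z^j)\geq\mathcal F_{j-1}(z^j)$. Also $z^j\in\mathcal C_j\subseteq\mathcal C_{j-1}$. Applying~\eqref{eq:FO} at step $j-1$ with $z'=z^j$,
\[
\mathcal F_j(z^j)-\mathcal F_{j-1}(z^{j-1})\geq\sum_i\left(\frac{d_i^j}{72\,b_i}+w_i^{j-1}\Big(\frac{d_i^j}{r_i^{j-1}}+\frac{r_i^j}{r_i^{j-1}}-1-\log\frac{r_i^j}{r_i^{j-1}}\Big)\right).
\]
For $a>0$, the inequality $\log a\leq2(\sqrt a-1)$ gives $a-1-\log a\geq(\sqrt a-1)^2$. Summing over $j$ and using~\eqref{eq:range} proves~\eqref{eq:movement}. Each $i\in H_k$ contributes more than $1/(1152\kappa\theta^2)$ to~\eqref{eq:movement}. Hence $|H_k|\leq\bar n$.
\end{proof}

\begin{lemma}\label{lem:length}
If $q\leq\kappa$, a phase ends after $O(q)$ rounds.
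\end{lemma}
\begin{proof}
At a null step $k$, some $i\in H_k$ has $d_i^k>r_i^k/(2\kappa\theta)$. At most $2\bar n$ steps have $H_k\neq H_{k-2}$. At every other null step, $w_i^{k-1}\geq\bar w$. The term of~\eqref{eq:movement} for this step and component is then at least
\[
\bar w\,\min_{a\geq0}\Big\{\frac{a^2}{2\kappa\theta}+(a-1)^2\Big\}=\frac{\bar w}{1+2\kappa\theta} \ .
\]
So the number of null steps is at most
\[
2\bar n+\frac{\Phi(1+2\kappa\theta)}{\bar w}=\bar n\big(2+30\Lambda(1+2\kappa\theta)\big)=O\left(\frac{m\Lambda^2\kappa}{q^2}\Big(1+\frac\kappa q\Big)\right),
\]
where we used $\theta\leq2/q$. This is $O(q)$ because $q\leq\kappa$ and $m\Lambda^2\kappa^2\leq q^4$.
\end{proof}

\begin{lemma}\label{lem:output}
The triple~\eqref{eq:output} is centered.
\end{lemma}
\begin{proof}
At a serious step $k$, the new average $\bar x'$ satisfies $\bar x'-y^k=\theta(v^k-v^{k-1})$. By~\eqref{eq:cond},
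\[
h_i(\bar x')\leq\ell_i(\bar x';y^k)+\kappa\theta^2d_i^k\leq(1-\theta)h_i(\bar x)+\theta\big(\varphi_i^k(v^k)+\kappa\theta d_i^k\big) \ .
\]
Hence $h_i(x^+)\leq\frac14h_i(x)+\sum_ka_k(\varphi_i^k(v^k)+\kappa\theta d_i^k)$.

The steps with $i\notin H_k$ form an initial segment. Since $a_k\leq\theta$, their terms $a_k\kappa\theta d_i^k$ sum to at most $b_i/16$. At the remaining serious steps, $\kappa\theta d_i^k\leq r_i^k/2$. Adding $b_i^+$ and using $\sum_ka_kr_i^k=\sum_ka_ks_i^k+b_i/16$,
\[
h_i(x^+)+b_i^+\leq\tfrac14\big(h_i(x)+b_i\big)+\sum_ka_k\big(\varphi_i^k(v^k)+s_i^k\big) \ .
\]
Monotonicity and convexity of $\Psi$, together with~\eqref{eq:central}, now give
\[
\Psi(x^+,h(x^+)+b^+)\leq\frac U4+\sum_ka_ku^k\leq p_*+\frac\Delta4+\frac34\cdot\frac\Delta3=p_*+\Delta^+ \ .
\]
Finally, $(v,r)\mapsto\|v-x^*\|_i^2/r$ is jointly convex. So~\eqref{eq:centered} and~\eqref{eq:central} give
\[
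\sum_i\frac{\|x^+-x^*\|_i^2}{2b_i^+}\leq\frac14\cdot36m+\frac34\cdot12m=18m \ .\qedhere
\]
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:upper}}
A centered triple has $\Psi(x,h(x))\leq p_*+\Delta$ by monotonicity. If $q\leq\kappa$, run $\lceil\log_2(\Delta/\epsilon)\rceil$ phases and apply Lemmas~\ref{lem:length} and~\ref{lem:output}. If $q>\kappa$, then $\kappa=O(\mathcal T)$ and Proposition~\ref{prop:basic} gives the bound. \qed

\subsubsection{Proof of Corollary~\ref{cor:sets}}
Strong convexity at the origin gives $h_i(x)\geq\frac{\mu_i}2\|A_ix\|^2$. Therefore
\begin{equation}\label{eq:init}
\|x_0-x^*\|_i^2\leq2h_i(x_0)+2h_i(x^*) \ .
\end{equation}

For (a), we may assume $H>1/2$. Take $\Psi(x,t)=\max_it_i$, so that $p_*\leq1/2$. By~\eqref{eq:init}, $x_0$ is centered with $b_i=H$ and $\Delta=2H$. An $\epsilon$-minimizer has all gauges at most $\sqrt{1+2\epsilon}\leq1+\epsilon$.

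For (b), take $\Psi(x,t)=-f(x)+\frac V\rho\max_i(t_i-\frac12)_+$. Given $x\in X$, let $a=\max_i(h_i(x)-\frac12)_+$ and $x'=(\rho x+ax_0)/(\rho+a)$. By convexity of the $h_i$, the point $x'$ is feasible. By concavity of $f$,
\[
0\leq f_*-f(x')\leq\frac{\rho}{\rho+a}\big(f_*+\Psi(x,h(x))\big) \ .
\]
So $p_*=-f_*$, we may take $x^*$ to solve~\eqref{eq:opt}, and any $\epsilon$-minimizer $x$ yields the required point $x'$. By~\eqref{eq:init}, $x_0$ is centered with $b_i=1/2$ and $\Delta=V/\rho$.

In both cases, apply Theorem~\ref{thm:upper}, or return $x_0$ if $\epsilon\geq\Delta$. \qed

\subsubsection{Proof of Proposition~\ref{prop:smooth}}
Choose $v^0=\bar x^0\in X$, and set $w_i^0=w_i^1=1$ and $\theta_k=2/(k+1)$. For $k\geq1$, query $y^k=(1-\theta_k)\bar x^{k-1}+\theta_kv^{k-1}$ and let $v^k$ attain
\[
\Gamma_k=\min\Big\{\sum_iw_i^k\|v-v^0\|_i^2\ \Big|\ v\in X,\ \ell_i(v;y^j)\leq0\ \ \forall i\in[m],\ j\in[k]\Big\} \ .
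\]
Then set
\[
\bar x^k=(1-\theta_k)\bar x^{k-1}+\theta_kv^k,\qquad d_i^k=\|v^k-v^{k-1}\|_i^2,\qquad w_i^{k+1}=w_i^k\Big(1+\frac{d_i^k}{4D^2}\Big) \ .
\]
Write $W_k=\sum_iw_i^k$ and $\Gamma_0=0$. The feasible sets are nested and $w_i^{k-1}\leq w_i^k\leq2w_i^{k-1}$. So the optimality of $v^{k-1}$ gives
\[
\Gamma_k-\Gamma_{k-1}\geq\sum_iw_i^{k-1}d_i^k\geq2D^2(W_{k+1}-W_k) \ .
\]
Since $\Gamma_T\leq D^2W_{T+1}$, summing yields $W_{T+1}\leq2m$. Using $\log(1+a)\geq a/2$ on $[0,1]$, we get $\sum_kd_i^k\leq8D^2\log(2m)$ for every $i$.

As in Lemma~\ref{lem:output}, $h_i(\bar x^k)\leq(1-\theta_k)h_i(\bar x^{k-1})+\theta_k^2d_i^k$. Multiplying by $k(k+1)$ and summing gives $T(T+1)h_i(\bar x^T)\leq4\sum_kd_i^k\leq32D^2\log(2m)$. \qed

\section{Conclusion}

We showed that affine invariance and accelerated linear convergence are compatible only at a polynomial price in the number of sets. Up to logarithms, and with polynomially many calls per round, the number of rounds needed for $m$ sets of condition number $\kappa$ lies between $\min\{\kappa,m^{1/6}\sqrt\kappa\}$ and $\min\{\kappa,m^{1/4}\sqrt\kappa\}$. So some acceleration is possible well below $\kappa^2$ sets, and essentially none is possible from $\kappa^3$ sets on.

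The exact exponent of $m$ remains open. Our hard instances have dimension exponential in the depth of the tree, and those giving the full $\Omega(\kappa/\log\kappa)$ bound use an explicit polytope $X$. We do not know whether either feature is necessary. It is also open whether the $m^{1/4}$ rate can be attained with subproblems as cheap as a few linear systems.

\end{document}
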